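# On the optimality of independent inputs for individual secrecy in two-way wiretap channels with a common output

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-alphabet two-way wiretap channels in which both users and the eavesdropper observe the same output $Z$. Qi, Dai and Tang showed that, under individual secrecy, each user can send at the rate $I(X_1;X_2|Z)$ of independent inputs. We ask when this inner bound is the capacity, allowing adaptive encoders and constraints on the input frequencies. For a deterministic channel, it is the capacity under every constraint if and only if the channel table does not contain the binary multiplying channel. For a noisy channel, it is the capacity whenever the channel fails Kilian's completeness criterion for secure two-party computation. With binary inputs, the only other channels for which it is tight under every constraint are those whose known inner and outer bounds always coincide. Without constraints, the bound is loose for almost every channel with $|\mathcal Z|\ge 2|\mathcal X_1||\mathcal X_2|$. The unconstrained capacity is $1/2$ bit for the binary adder channel and lies between $1-1/\sqrt2$ and $1/3$ bit for the multiplying channel. For some deterministic channels, adaptation increases the capacity exponentially.

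## I. Introduction

Wyner [2] showed that a noisy channel can protect a message from an eavesdropper of unlimited computing power. In Shannon's two-way channel [3] there is a second source of protection, because each user's signal masks the other's. This effect was studied under joint secrecy by Tekin and Yener [4] and by El Gamal et al. [5].

Qi, Dai and Tang [1] introduced *individual secrecy* for this channel, which requires each message to be secret on its own. Both rates can then be positive even if the eavesdropper hears exactly what the users hear. For such common-output channels, [1] gives an inner bound with independent inputs and an outer bound with dependent inputs. The bounds meet for the XOR channel, but not for the adder channel or the binary multiplying channel (BMC).

Hayashi and Chen [6] extended the inner bound to strong secrecy and found the capacity of some additive channels over finite fields. Adaptive schemes that pass keys between blocks appear in [7]–[9], and [8] separates adaptive from non-adaptive codes under one-sided secrecy. The outer bound of [1] has the dependence balance form of Hekstra and Willems [10], which Gohari and Kramer [11] developed for key agreement. To our knowledge, it has not been asked which common-output channels have the inner bound as their capacity.

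We show that this question is governed by a $2\times2$ pattern in the channel matrix, which we call a *corner*. Firstly, a corner lets the users turn past outputs into weak correlation between their next inputs. This improves on independent inputs unless an explicit first-order term vanishes. Secondly, we give an outer bound based on Wyner's common information, which equals the inner bound on every channel without corners. Together these results classify the deterministic channels and the binary-input channels for which the inner bound is tight under every input constraint. Finally, we close the gap of [1] for the adder channel and show that neither bound of [1] is tight for the BMC. We do not determine the exact capacity of the BMC.

Section II gives the model and Section III the general results. Section IV treats examples, and Section V concludes. The longer proofs are in the appendices.

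## II. System Model

All alphabets are finite and have at least two letters. Logarithms are to base 2, and $h$ is the binary entropy function. The channel $W(z|x_1,x_2)$ is memoryless, and both users and the eavesdropper observe $Z$.

User $i$ has a uniform message $M_i$ of rate $R_i$ and private randomness, all independent. Its input $X_{it}$ is a function of these and of $Z^{t-1}$. The code is *non-adaptive*, as in [1], if the inputs do not depend on past outputs. Each user estimates the other's message from its own variables and $Z^n$.

An *input constraint* is a pair $\Gamma=(\Gamma_1,\Gamma_2)$ of nonempty closed convex sets of laws on $\mathcal X_1$ and $\mathcal X_2$. A sequence of codes meets $\Gamma$ if the distance from $\frac1n\sum_tP_{X_{it}}$ to $\Gamma_i$ tends to zero for $i=1,2$. Average costs are an example. For binary inputs, a *weight constraint* bounds the frequency of the letter 1 from above.

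**Definition 1.** A pair $(R_1,R_2)$ is achievable if a sequence of codes meeting $\Gamma$ has vanishing error probabilities and $\frac1nI(M_i;Z^n)\to0$ for $i=1,2$. The capacity region is the closure of the set of achievable pairs.

A *protocol* of length $n$ consists of independent finite random variables $A_1,A_2$ and inputs $X_{it}$ that are functions of $(A_i,Z^{t-1})$. Its *value* is $\frac1nI(A_1;A_2|Z^n)$.

**Lemma 1.** The capacity region is the square $[0,C]^2$, where $C$ is the supremum of the limiting values of sequences of protocols meeting $\Gamma$. The same holds for non-adaptive codes and protocols, with side $C_{\rm na}$.

*Proof.* A code is a protocol in which $A_i$ consists of $M_i$ and the randomly chosen deterministic strategy of user $i$. Secrecy and Fano's inequality give
$$nR_1\le H(M_1|Z^n)+o(n)\le I(M_1;A_2|Z^n)+o(n)\le I(A_1;A_2|Z^n)+o(n),$$
and likewise for $R_2$.

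For achievability we use [1, Corollary 1]. On a common-output channel with independent inputs, i.i.d. random codebooks have vanishing average error and leakage whenever $R_1,R_2<I(X_1;X_2|Z)$. Apply this to the memoryless channel $(A_1,A_2)\to Z^n$ defined by a protocol. Over the ensemble, the input frequencies converge in mean to those of the protocol. Markov's inequality selects codebooks with all three properties, and a diagonal argument handles sequences of protocols. ∎

**Remark 1.** By [6, Theorem 1], the same rates are achievable with $I(M_i;Z^n)\to0$. All our results therefore also hold under strong secrecy.

For a joint input law $P$, put
$$F(P)=I(X_1;X_2|Z)-I(X_1;X_2)=H(Z|X_1)+H(Z|X_2)-H(Z)-H(Z|X_1,X_2).\tag{1}$$
Let $C_{\rm out}$ be the maximum of $\mathbb E F(P_T)$ over finite mixtures of joint laws $P_T$ whose average marginals lie in $\Gamma_1,\Gamma_2$. Let $C_{\rm in}$ be the same maximum over mixtures of product laws. Without constraints, these are the bounds of [1, Theorem 4 and Corollary 1]. Lemma 1 and Theorem 2 below give
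$$C_{\rm in}\le C_{\rm na}\le C\le C_{\rm out}.$$

**Definition 2.** Let $W_z$ be the matrix with entries $W(z|x_1,x_2)$. A *corner* is a $2\times2$ submatrix of some $W_z$ that is nonsingular and has at least three nonzero entries.

**Remark 2.** In a deterministic channel, a corner is a $2\times2$ subtable with exactly three equal outputs, that is, a relabelled BMC. In general, having a corner is Kilian's criterion [12] for a randomized common-output function to be complete for secure two-party computation against passive adversaries. Our proofs do not use his theorem.

## III. Individual Secrecy with a Common Output

### A. An achievable rate beyond the inner bound

Fix input laws $p_1,p_2$ with supports $S_1,S_2$. Let $W_{x_1\cdot}$, $W_{\cdot x_2}$ and $\overline W$ be the output laws obtained by averaging over the omitted inputs. On $S_1\times S_2$ define
$$j(x_1,x_2)=\sum_zW(z|x_1,x_2)\log\frac{W(z|x_1,x_2)\,\overline W(z)}{W_{x_1\cdot}(z)\,W_{\cdot x_2}(z)}.$$
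Its mean under $p_1\times p_2$ is $F(p_1\times p_2)$. We call $j$ *additive* if it is a function of $x_1$ plus a function of $x_2$.

**Theorem 1.** Suppose that $W$ has a corner inside $S_1\times S_2$ and that $j$ is not additive. Then some protocol has input marginals $p_1,p_2$ at every time and value strictly greater than $F(p_1\times p_2)$.

*Proof.* See Appendix B.

After a run of $k$ outputs with a corner, the users hold variables with a small correlation $\rho$. Using them to bias the next inputs gains a term of order $\rho$ and loses a term of order $\rho^2$. The construction uses the tensorization of singular values, as in Witsenhausen [15]. A similar comparison of first- and second-order terms appears for multiple-access channels in [16].

**Corollary 1.** Suppose that $|\mathcal Z|\ge2|\mathcal X_1||\mathcal X_2|$ and that there is no input constraint. Then $C>C_{\rm in}$ for Lebesgue-almost every $W$.

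*Proof.* See Appendix B.

### B. An outer bound on the secrecy capacity

Wyner's common information [13] of a pair $(X_1,X_2)$ is the minimum of $I(X_1,X_2;V)$ over all $V$ that make $X_1$ and $X_2$ conditionally independent. For independent inputs with laws $p_1,p_2$, let
$$G(p_1,p_2)=\min_{V:\ X_1-(Z,V)-X_2}I(X_1,X_2;V|Z).$$

**Theorem 2.** For every channel and input constraint,
$$C\le\max\ \min\Big\{\mathbb E F(P_{X_1X_2|T}),\ \ \mathbb E\,G(P_{X_1|U},P_{X_2|U})-I(U;Z|T)\Big\},\tag{2}$$
where the maximum is over finite laws $P_{TU}P_{X_1|U}P_{X_2|U}W$ with $P_{X_i}\in\Gamma_i$.

*Proof.* See Appendix C.

The first term extends the outer bound of [1] to adaptive codes. For the second we adapt the parallel-channel method of [10]: an auxiliary output, seen by nobody, restores the independence of the users after each channel use.

**Theorem 3.** If $W$ has no corner, then $C=C_{\rm na}=C_{\rm in}$ under every input constraint.

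*Proof.* By Lemma 2 in Appendix A, each $W_z$ is a direct sum of rank-one blocks. For independent inputs, let $V$ be the block of $W_Z$ that contains $(X_1,X_2)$. The inputs are independent given $(Z,V)$, and either input together with $Z$ determines $V$. Hence
$$G(p_1,p_2)\le H(V|Z)=I(X_1;X_2|Z)=F(p_1\times p_2).$$
The second term of (2) is therefore at most $C_{\rm in}$. ∎

### C. When the inner bound is the capacity

**Theorem 4.**

(a) For a deterministic channel, the following are equivalent:

1. The channel table contains no BMC.
2. $C=C_{\rm in}$ under every input constraint.
3. $C_{\rm na}=C_{\rm in}$ under every input constraint.

(b) For a binary-input channel, $C=C_{\rm in}$ under every input constraint if and only if $W$ has no corner or $j$ is additive for all $p_1,p_2$. In the latter case, $C_{\rm in}=C_{\rm out}$ under every constraint. If neither condition holds, then $C>C_{\rm in}$ under some pair of weight constraints.

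*Proof.* See Appendix D.

**Remark 3.** The second alternative in (b) is needed. Take $x_i,z_i\in\{\pm1\}$ and
$$W(z_1,z_2|x_1,x_2)=\tfrac14\big(1+\theta z_1x_1+\theta z_2x_2\big),\qquad 0<\theta<\tfrac12.$$
This channel has corners. However, $H(Z)$ depends only on the input marginals, and $H(Z|X_1,X_2)$ is constant. Also, $H(Z|X_1=x_1)$ is the same concave function of $\mathbb E[X_2|X_1=x_1]$ for both values of $x_1$, and symmetrically for $X_2$. By (1) and Jensen's inequality, $C_{\rm in}=C_{\rm out}$ under every constraint.

## IV. Binary-Input Channels and the Size of the Gaps

There is no input constraint in this section unless one is stated.

### A. Binary-input channels

We identify $p_i$ with $\Pr\{X_i=1\}$.

*1) Binary multiplying channel.* Let $Z=X_1X_2$. Numerically $C_{\rm in}\approx0.234$, and the uniform law on $\{01,10,11\}$ gives $C_{\rm out}\ge\log\frac43>0.415$.

**Theorem 5.** For the BMC,
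$$C_{\rm in}<\tfrac14\le C_{\rm na}\qquad\text{and}\qquad 0.2928<1-\tfrac1{\sqrt2}\le C\le\tfrac13.$$

*Proof.* See Appendix E.

Thus both bounds of [1] are loose, with or without adaptation. The adaptive lower bound uses Hagelbarger's code, described in [3]. Its non-adaptive form was used for key agreement on a wired-AND bus by Mueller and Lothspeich [17].

*2) XOR channel.* Let $Z=X_1\oplus X_2\oplus N$ with $N\sim\mathrm{Bern}(\varepsilon)$. Without constraints, both bounds equal $1-h(\varepsilon)$. For $\varepsilon=0$ there is no corner, so $C=C_{\rm in}$ under every constraint.

For $0<\varepsilon<\frac12$ there is a corner. As $p_1,p_2\to0$, we have $j(1,1)\to2(1-2\varepsilon)\log\frac{1-\varepsilon}{\varepsilon}>0$, while the other three values of $j$ tend to zero. So $j$ is not always additive. By Theorem 4(b), any such noise makes the inner bound loose under some weight constraints.

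*3) Adder channel.* Let $Z=X_1+X_2$. There is no corner. Put $b=p_1(1-p_2)$ and $b'=p_2(1-p_1)$. The standard bound $h(t)\le2\sqrt{t(1-t)}$ gives
$$F(p_1\times p_2)=(b+b')\,h\Big(\frac b{b+b'}\Big)\le2\sqrt{bb'}\le\frac12,\tag{3}$$
with equality for uniform inputs. By Theorem 3, the capacity region is $[0,\frac12]^2$ with or without adaptation. The outer bound is loose, since $P(0,1)=P(1,0)=\frac13$ and $P(0,0)=P(1,1)=\frac16$ give $F(P)=\log\frac32$.

### B. The size of the gaps

**Theorem 6.**

(a) For every integer $m\ge9$, some deterministic channel has $C\ge m-\log m$ and $C_{\rm na}\le3\log m+7$.

(b) For every prime power $q$, some deterministic channel without corners has $C<11$ and $C_{\rm out}\ge\log q$.

*Proof.* See Appendix F.

The channel in (a) announces information that is needed at its next use, in the spirit of Dueck's example [18].

## V. Conclusion

On a common-output channel without corners, independent inputs with time sharing achieve the individual secrecy capacity, even when adaptation is allowed. For deterministic channels, the BMC is the only obstruction to their optimality under every input constraint. For noisy channels we obtained the corresponding classification when the inputs are binary. The classification for noisy channels with larger input alphabets remains open, as do the exact values of $C$ and $C_{\rm na}$ for the BMC.

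## Appendix A: Two Lemmas

**Lemma 2.**

(a) If $W_z$ has no corner, then, apart from zero rows and columns, it is a direct sum of positive rank-one blocks.

(b) Suppose that $W_z$ has a corner inside $S_1\times S_2$. Let $\pi$ be the law of $(X_1,X_2)$ given $Z=z$ under $p_1\times p_2$. Then there are $\sigma\in(0,1)$ and functions $f_1(X_1),f_2(X_2)$ of mean zero and variance one under $\pi$ such that
$$\mathbb E_\pi[f_2|X_1]=\sigma f_1,\qquad \mathbb E_\pi[f_1|X_2]=\sigma f_2.$$

*Proof.* Regard the nonzero entries as the edges of a bipartite graph.

(a) Three nonzero entries of a $2\times2$ submatrix force its determinant to vanish, so the fourth entry is nonzero. Each connected component is therefore complete bipartite and has rank one.

(b) The conditional expectation operator from $L^2(X_2)$ to $L^2(X_1)$ has singular values in $[0,1]$. A pair of singular functions with value 1 satisfies $f_1(X_1)=f_2(X_2)$ almost surely, so it is constant on each component. The multiplicity of 1 thus equals the number of components. A corner lies in one component and makes its rank at least two. Hence there is another nonzero singular value $\sigma<1$, whose singular functions are orthogonal to the constants. ∎

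**Lemma 3.** Let $A_1,A_2$ be finite and possibly dependent. Let $X_i\in S_i$ be a function of $A_i$, and let $Z$ be the channel output. Then
$$I(A_1;A_2|Z)-I(A_1;A_2)=\mathbb E j(X_1,X_2)-\mathbb E D(P_{Z|A_1}\|W_{X_1\cdot})-\mathbb E D(P_{Z|A_2}\|W_{\cdot X_2})+D(P_Z\|\overline W).\tag{4}$$
In particular, $F(P)\le\mathbb E_Pj$ for every law $P$ with marginals $p_1,p_2$.

*Proof.* Both sides of (4) equal
$$\mathbb E\log\frac{W(Z|X_1,X_2)P(Z)}{P(Z|A_1)P(Z|A_2)}.$$
For the last claim, take $A_i=X_i$. Since $X_1\sim p_1$, convexity gives $D(P_Z\|\overline W)\le\mathbb E D(P_{Z|X_1}\|W_{X_1\cdot})$. ∎

## Appendix B: Proof of Theorem 1 and Corollary 1

*1) Parameters.* Under $p_1\times p_2$, products of mean-zero functions span the orthogonal complement of the additive functions. Hence there are $u_1,u_2$, of mean zero and variance one under $p_1,p_2$, with
$$\delta=\mathbb E_{p_1\times p_2}[j\,u_1u_2]>0.$$
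Let $z$ be an output with a corner in $S_1\times S_2$. Take $\sigma,f_1,f_2$ from Lemma 2, with $f_i=0$ on letters of posterior probability zero. Choose $k\ge1$ so that $\rho=\sigma^k<\delta/(2\log e)$.

*2) Protocol.* User $i$ draws $X_i^k$ and one further letter $X_i''$ i.i.d. from $p_i$. It computes $a_i=\prod_{t\le k}f_i(X_{it})$ and draws $X_i'$ from the law
$$p_i(x)\big(1+\epsilon a_iu_i(x)\big),$$
where $\epsilon>0$ is small enough for this to be nonnegative. Put $A_i=(X_i^k,X_i',X_i'')$. The user first sends $X_i^k$. It then sends $X_i'$ on the event $\mathcal E=\{Z^k=(z,\dots,z)\}$, and $X_i''$ otherwise.

*3) Value.* We have $I(A_1;A_2|Z^k)=kF(p_1\times p_2)$, since the extra letters are generated locally. Outside $\mathcal E$, the last use adds $F(p_1\times p_2)$.

Now condition on $\mathcal E$. The first $k$ input pairs are i.i.d. with law $\pi$, so
$$\mathbb E a_i=0,\qquad \mathbb E a_i^2=1,\qquad \mathbb E[a_2|A_1]=\rho a_1,\qquad \mathbb E[a_1|A_2]=\rho a_2.$$
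The last input pair has law $p_1p_2(1+\epsilon^2\rho u_1u_2)$. Its marginals are $p_1,p_2$, and
$$\mathbb E j=F(p_1\times p_2)+\epsilon^2\rho\delta.$$
Given $A_1$, the letter $X_2'$ has law $p_2(1+\epsilon\rho a_1u_2)$. Data processing and the inequality $D\le\chi^2\log e$ bound the first subtracted term of (4) by $\epsilon^2\rho^2\log e$. The second has the same bound. Hence
$$I(A_1;A_2|Z^{k+1})\ge(k+1)F(p_1\times p_2)+\Pr(\mathcal E)\,\epsilon^2\rho\,(\delta-2\rho\log e).$$
The last term is positive, which proves Theorem 1. ∎

*4) Proof of Corollary 1.* For almost every $W$, every $2\times2$ submatrix of every $W_z$ is a corner. Then $C_{\rm in}>0$, and a maximizer $p_1\times p_2$ of $F$ has supports of sizes $s_1,s_2\ge2$.

The derivative of $F(p_1\times p_2)$ in a zero-sum direction $\dot p_1$ on $S_1$ is $\sum\dot p_1p_2\,j$, because the derivatives of the logarithms in $j$ have mean zero. So all row averages of $j$ are equal, and so are all column averages. If $j$ is additive, it is therefore constant. By Theorem 1, it suffices to fix $S_1,S_2$ and show that the positive channels on $S_1\times S_2$ for which $j$ is constant for some full-support $p_1,p_2$ form a null set.

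Let $\Psi(W,p_1,p_2)$ be $j$ modulo constants. The zeros of $\Psi$ at which its derivative in $W$ is onto form a manifold of codimension $s_1s_2-1$. This exceeds the number $s_1+s_2-2$ of parameters in $(p_1,p_2)$, so the projection of the manifold to $W$ is null.

At any other zero, there is a nonzero array $c$ with zero sum such that $\sum c\,j$ is stationary in $W$. Normalize $c(x^0)=1$ at some input pair $x^0$. Write $\sum c\,j=\sum_z\Phi(W_z)$, where $\Phi$ depends on $c,p_1,p_2$. Stationarity subject to $\sum_zW(z|x^0)=1$ gives a number $\lambda$ such that every $W_z$ is a zero of
$$\phi_\vartheta(M)=\frac{\partial\Phi(M)}{\partial M(x^0)}-\lambda,\qquad \vartheta=(p_1,p_2,c,\lambda).$$
This function is analytic on positive matrices. It is not identically zero, since it diverges as $M(x^0)\downarrow0$. Hence at each $W_z$ some partial derivative $\partial^{\alpha_z}\phi_\vartheta$, possibly of order zero, vanishes and has nonzero gradient.

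Use $|\mathcal Z|-1$ of the matrices $W_z$ as free coordinates. For each of the countably many choices of $x^0$ and $(\alpha_z)$, these conditions define a manifold of codimension $|\mathcal Z|-1$ in $(W,\vartheta)$. Since
$$\dim\vartheta=s_1s_2+s_1+s_2-3<|\mathcal Z|-1,$$
its projection to $W$ is also null. ∎

## Appendix C: Proof of Theorem 2

Fix a protocol, and write $A=(A_1,A_2)$ and $\mathbf X_t=(X_{1t},X_{2t})$.

*1) First term.* The increment $I(A_1;A_2|Z^t)-I(A_1;A_2|Z^{t-1})$ equals
$$H(Z_t|A_1,Z^{t-1})+H(Z_t|A_2,Z^{t-1})-H(Z_t|Z^{t-1})-H(Z_t|\mathbf X_t).$$
Replacing $A_i$ by $X_{it}$ can only increase it. Since $I(A_1;A_2)=0$,
$$I(A_1;A_2|Z^n)\le\sum_t\mathbb E F(P_{\mathbf X_t|Z^{t-1}}).\tag{5}$$

*2) Auxiliary outputs.* We construct $V_1,\dots,V_n$ so that $A_1$ and $A_2$ are independent given $U_t=(Z^{t-1},V^{t-1})$ for every $t\le n+1$. This holds for $t=1$.

Suppose that it holds for $t$. Given $U_t=u$, the inputs are independent, with laws $p_1^u,p_2^u$. Draw $V_t$ from a kernel $K_u(v|x_1,x_2,z)$ that attains $G(p_1^u,p_2^u)$. For each $(z,v)$, the product $W(z|x_1,x_2)K_u(v|x_1,x_2,z)$ is then a function of $x_1$ times a function of $x_2$ on the support of $p_1^u\times p_2^u$. Given $u$, each $X_{it}$ is a function of $A_i$. So the law of $(A_1,A_2)$ given $(u,z,v)$ is again a product.

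*3) Second term.* Independence given $(Z^n,V^n)$ yields
$$\begin{aligned}
I(A_1;A_2|Z^n)&\le I(A;V^n|Z^n)=I(A;Z^n,V^n)-I(A;Z^n)\\
&=\sum_t\big[I(\mathbf X_t;V_t|Z_t,U_t)+I(\mathbf X_t;Z_t|U_t)-I(\mathbf X_t;Z_t|Z^{t-1})\big]\\
&=\sum_t\big[\mathbb E\,G(p_1^{U_t},p_2^{U_t})-I(U_t;Z_t|Z^{t-1})\big].
\end{aligned}\tag{6}$$
The second line uses that, given the past, the new outputs depend on $A$ only through $\mathbf X_t$.

*4) Single-letter form.* Let $t$ be uniform, and put $T=(t,Z^{t-1})$ and $U=(t,U_t)$. Then (5) and (6) bound the value of the protocol by the minimum in (2), for a law with the protocol's average input marginals.

Carathéodory's theorem, applied first to $U$ for each value of $T$ and then to $T$, bounds both alphabets while preserving the marginals and both terms. Common information is continuous on finite alphabets [14], so $G$ is continuous. Compactness now lets us pass to the limit along any sequence of protocols meeting $\Gamma$. Lemma 1 completes the proof. ∎

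## Appendix D: Proof of Theorem 4

(a) Statement 1 implies 2 by Remark 2 and Theorem 3. Statement 2 implies 3 because $C_{\rm in}\le C_{\rm na}\le C$. If the table contains a BMC, let $\Gamma_i$ consist of the laws on the two corresponding letters. Then $C_{\rm in}<\frac14\le C_{\rm na}$ by Theorem 5, so 3 implies 1.

(b) Channels without corners are covered by Theorem 3. If $j$ is always additive, Lemma 3 gives
$$F(P)\le\mathbb E_Pj=F(P_{X_1}\times P_{X_2})$$
for every $P$. Hence $C_{\rm out}=C_{\rm in}$ under every constraint.

Suppose that neither condition holds. Then
$$\Delta(p_1,p_2)=j(0,0)-j(0,1)-j(1,0)+j(1,1)$$
is analytic on $(0,1)^2$ and not identically zero, so its zero set $\mathcal N$ is null. The function $f(p_1,p_2)=F(p_1\times p_2)$ is continuous on $[0,1]^2$ and zero on the boundary. In the interior it is smooth and, because of the corner, positive.

The image $\nabla f(\mathcal N)$ is null. Choose $(\lambda_1,\lambda_2)$ outside it with $\lambda_i>0$ and $\lambda_1+\lambda_2<\max f$. A maximizer $p^*$ of $f-\lambda_1p_1-\lambda_2p_2$ has positive value, so it is interior. Thus $\nabla f(p^*)=(\lambda_1,\lambda_2)$, and $\Delta(p^*)\ne0$.

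Impose the weight constraints $p_1^*,p_2^*$. Every admissible mixture of product laws satisfies
$$\mathbb E f\le f(p^*)+\sum_i\lambda_i(\mathbb E p_i-p_i^*)\le f(p^*).$$
So $C_{\rm in}=f(p^*)$, and Theorem 1 gives $C>C_{\rm in}$. ∎

## Appendix E: Proof of Theorem 5

*1) The inner bound.* Expanding the logarithms gives
$$F(p_1\times p_2)=p_2h(p_1)+p_1h(p_2)-h(p_1p_2)=\frac{p_1p_2}{\ln2}\sum_{k\ge1}\frac{(1-p_1^k)(1-p_2^k)}{k(k+1)}.$$
For fixed $p_1p_2$, every term is largest at $p_1=p_2=p$. There
$$F=2(1-p)\Big[1-h\Big(\frac{1+p}2\Big)\Big]=2\sum_{k\ge1}c_k(1-p)p^{2k},\qquad c_k=\frac1{2k(2k-1)\ln2},$$
and $\sum_kc_k=1$. We use $(1-p)p^{2k}\le(2k)^{2k}/(2k+1)^{2k+1}$, applying the bound for $k=4$ to all $k\ge4$. This gives
$$C_{\rm in}\le2(0.7214\cdot0.1482+0.1203\cdot0.0820+0.0481\cdot0.0567+0.1104\cdot0.0434)<0.249.$$

*2) Achievability.* Let each user send a $\mathrm{Bern}(p)$ bit and then its complement. If the two bits agree, the outputs reveal them. Otherwise the outputs are $(0,0)$, and the pair is uniform on $\{01,10\}$, which contributes one bit of conditional mutual information. Taking $p=\frac12$ gives $C_{\rm na}\ge\frac14$.

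An adaptive protocol omits the second use when the first output is 1, and then starts again with fresh bits. A cycle has mean length $2-p^2$ and mean contribution $2p(1-p)$. Given the outputs, different cycles are independent. By the renewal-reward theorem, the value tends to $2p(1-p)/(2-p^2)$. At $p=2-\sqrt2$ this equals $1-1/\sqrt2$.

*3) Converse.* Write $a,b,b',c$ for the probabilities of $00,10,01,11$. For a product law and $Z=0$, put $V=X_1$ if $X_1\ne X_2$. If both inputs are 0, draw $V\sim\mathrm{Bern}(b/(b+b'))$. Let $V$ be constant if $Z=1$ or $b+b'=0$. Given $(Z,V)$, one input is constant, so $V$ is admissible. Since $bb'=ac$ for product laws, the estimate in (3) gives
$$G\le(b+b')\,h\Big(\frac b{b+b'}\Big)\le2\sqrt{ac}.$$

Weight the two terms of (2) by $\frac23$ and $\frac13$, drop $I(U;Z|T)$, and use the concavity of $\sqrt{ac}$. This gives
$$C\le\tfrac23\max_P\big[F(P)+\sqrt{ac}\,\big],$$
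where $P$ ranges over all joint laws. It remains to show that the bracket is at most $\frac12$.

For $L>0$, let $L'=-\log(1-2^{-L})$. Bounding entropy by cross-entropy gives $H(Z|X_1)\le bL+cL'$ and $H(Z|X_2)\le b'L+cL'$. Also $\sqrt{ac}\le aL+c/(4L)$. Hence
$$F(P)+\sqrt{ac}\le\psi_L(c):=(1-c)L+c\Big(2L'+\frac1{4L}\Big)-h(c).$$
Each $\psi_L$ is convex, so on an interval it is bounded by its endpoint values. The following intervals cover $[0,1]$, and the values are rounded up.

| Interval for $c$ | $L$ | $\psi_L$ at left end | $\psi_L$ at right end |
|---|---|---|---|
| $[0,\,0.15]$ | 0.5 | 0.5 | 0.4217 |
| $[0.15,\,0.26]$ | 0.75 | 0.4685 | 0.4923 |
| $[0.26,\,0.33]$ | 1 | 0.4983 | 0.4976 |
| $[0.33,\,0.40]$ | 1.15 | 0.4977 | 0.4974 |
| $[0.40,\,0.62]$ | 1.5 | 0.4993 | 0.4958 |
| $[0.62,\,1]$ | 3 | 0.4726 | 0.4687 |

No value exceeds $\frac12$, so $C\le\frac13$. ∎

## Appendix F: Proof of Theorem 6

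### A. Proof of (a)

*1) The channel.* Let $\mathcal G=\mathbb Z/2^m\mathbb Z$ and $K=6m^2\le2^m$. We need a table $\tau:\mathcal G^2\to\{1,\dots,m\}$ with the following property. For all $K$-element sets $B_1,B_2\subseteq\mathcal G$ and all maps $e:B_1\to\{1,\dots,m\}$, at most $2K^2/m$ pairs in $B_1\times B_2$ satisfy $\tau(u,v)=e(u)$.

We use the standard random construction of two-source extractors [19]. By the Chernoff bound, a uniformly random table fails for a given choice with probability at most $\exp(-K^2/(3m))=\exp(-2mK)$. There are at most $(4^mm)^K<\exp(2mK)$ choices, so a suitable table exists.

The inputs are $X_1=(u,u',e)$ and $X_2=(v,v')$, with $u,u',v,v'\in\mathcal G$ and $e\in\{1,\dots,m\}$. Call a use *open* if $e=\tau(u,v)$. The output consists of $\tau(u',v')$, together with $u+v$ if the use is open and an erasure symbol otherwise.

*2) Adaptive codes.* The users draw independent uniform sequences $(u_t)$ and $(v_t)$. At time $t$ they set $u'=u_t$ and $v'=v_t$. For $t\ge2$ they also set $u=u_{t-1}$, $v=v_{t-1}$ and $e=\tau(u_{t-1},v_{t-1})$, which the previous output announced. At $t=1$ these three entries are constants. Every use after the first is open, and each completed pair contributes
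$$H\big(u_t\mid u_t+v_t,\ \tau(u_t,v_t)\big)\ge m-\log m.$$
Lemma 1 gives $C\ge m-\log m$.

*3) Non-adaptive codes.* Let $E_t$ consist of $\tau(u',v')$ and the indicator that use $t$ is open. Let $O_t=(u,v)$ if the use is open, and a constant otherwise. Then $(Z^n,O^n)$ and $(E^n,O^n)$ determine each other. Given $E^n$, the sequence $O^n$ consists of a function of $A_1$ and a function of $A_2$. Conditioning on such functions cannot increase mutual information, so
$$I(A_1;A_2|Z^n)\le I(A_1;A_2|E^n)+H(O^n|Z^n)\le\sum_t\big[H(E_t)+H(O_t|Z_t)\big].$$
Here $H(E_t)\le1+\log m$.

At each time, $(u,e)$ is independent of $v$. Call a value of $u$ or $v$ *light* if its probability is below $1/K$. The probability that the use is open and both values are light is at most $2/m$. Indeed, it is maximized when $e$ is a function of $u$. A subprobability vector with entries at most $1/K$ is dominated by a mixture of uniform laws on $K$-element sets, so the property of $\tau$ applies.

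Each user has at most $K$ values that are not light. In an open use, naming one such value determines $O_t$ from $Z_t$. If both values are light, $m$ further bits suffice. Thus
$$H(O_t|Z_t)\le\log(2K+1)+2\le2\log m+6,$$
and $C_{\rm na}\le3\log m+7$. ∎

### B. Proof of (b)

Let $x_i=(\alpha_i,\beta_i)\in\mathbb F_q^2$. Call the inputs *incident* if $\beta_1+\beta_2=\alpha_1\alpha_2$. The output is $\alpha_1+\alpha_2$ for incident inputs, and $(x_1,x_2)$ otherwise.

Under the uniform law on incident pairs, $H(Z|X_1)=H(Z|X_2)=H(Z)=\log q$. Hence $C_{\rm out}\ge\log q$. Either input together with the output determines the other input. So there is no corner, and $C=C_{\rm in}$ by Theorem 3.

Take independent inputs, and rank each alphabet by decreasing probability. Let $r$ be the smaller of the two ranks if the inputs are incident, and $r=1$ otherwise. A letter of rank above $k$ has probability at most $1/k$, and two distinct letters of user 2 are incident with at most one common letter. The Cauchy–Schwarz inequality gives
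$$\Pr\{r>k\}^2\le\sum_{x_1}p_1(x_1)\Big(\sum_{x_2\text{ incident with }x_1}p_2(x_2)\Big)^2\le\frac1k+\frac1k,$$
where both sums run over letters of rank above $k$. The two terms bound the diagonal and off-diagonal parts of the square. Therefore
$$\mathbb E\log r\le\sum_{l\ge0}\Pr\{r>2^l\}\le1+\sum_{l\ge1}2^{(1-l)/2}<4.5,$$
and $H(r)\le\mathbb E\log\big(r(r+1)\big)\le1+2\,\mathbb E\log r<10$.

The output, the rank $r$ and the identity of the user who has that rank determine both inputs. Hence $I(X_1;X_2|Z)\le H(r)+1<11$, and $C<11$. ∎
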